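# Approximating Local Hamiltonians with Positive Terms Is Universal for NP and for Languages with Quantum PCPs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Under the Unique Games Conjecture, every classical constraint satisfaction problem passes from polynomial time to NP-hardness at a single approximation ratio. Parekh and Thompson asked whether local Hamiltonians have a comparable theory. We show that they do not, unless P = NP. For every language $L$ in NP, there are a finite set of positive 2-local qudit terms and an interval of ratios on which approximating the maximum energy, over all interaction graphs and all nonnegative weights, is polynomial-time equivalent to $L$. If factoring is classically hard, this gives a local Hamiltonian problem for which quantum algorithms have a strictly better worst-case approximation ratio than classical ones. With qubit terms of larger constant locality, the equivalence extends to every language with a bounded-degree quantum PCP. We also obtain, unconditionally, a set of terms for which a classical algorithm has a better worst-case ratio than every ansatz of sublogarithmic depth. The proofs combine monogamy of entanglement on a triangle with a new rigidity theorem for bounded-degree graphs. The terms are specially constructed, their dimension is large, and the intervals are very short.

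## 1 Introduction

Fix a finite set of classical constraints, and allow them to be placed on any variables with any nonnegative weights. Under the Unique Games Conjecture, the approximability of this problem is described by one threshold [Rag08, RS09]. A basic semidefinite program (SDP) achieves every ratio below it, and every ratio above it is NP-hard. Thus no interval of ratios has intermediate complexity, and quantum computers cannot move the threshold unless NP ⊆ BQP.

Parekh and Thompson [PT22] ask whether such results hold for local Hamiltonians. For Quantum Max Cut, they obtain an optimal product-state approximation from the second level of the quantum Lasserre hierarchy, where the first level appears insufficient. Their algorithm rests on a phenomenon with no classical counterpart: highly entangled edges form a matching. We show that this phenomenon does more than change the right SDP. It lets an approximation problem have the complexity of any language in NP.

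**Main result.** For a finite set $\mathcal T$ of positive semidefinite operators, Max-$\mathcal T$ asks for the largest eigenvalue of a nonnegatively weighted sum of terms from $\mathcal T$. There is no promise on the instance.

**Theorem 1.** *For every $L\in\mathrm{NP}$ there are a finite set $\mathcal T$ of positive terms, each on one or two qudits of a fixed dimension, and constants $\alpha<\beta<1$ such that:*

*(a) Max-$\mathcal T$ has a deterministic polynomial-time $\beta$-approximation with an oracle for $L$. If the oracle also supplies witnesses, the algorithm outputs a computational basis state achieving this ratio.*

*(b) $L$ reduces in polynomial time to $\alpha$-approximating Max-$\mathcal T$.*

Hence approximation within any ratio in $[\alpha,\beta]$ is polynomial-time Turing equivalent to $L$. The theorems of Shor [Sho97] and Ladner [Lad75] give two consequences.

**Corollary 1.** *Suppose factoring has no randomized polynomial-time algorithm. Then for some finite set $\mathcal T$ of positive 2-local qudit terms and some $\alpha<\beta$, a polynomial-time quantum algorithm finds a product state of ratio $\beta$ on every instance, while no polynomial-time classical algorithm even estimates the maximum energy within ratio $\alpha$.*

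**Corollary 2.** *If $\mathrm P\ne\mathrm{NP}$, then for some finite set of positive 2-local qudit terms there is an interval of ratios on which approximation is neither polynomial-time nor NP-hard.*

**Beyond NP.** The construction also carries quantum witnesses. We say that a language has a *quantum PCP* if it reduces deterministically to a bounded-degree local Hamiltonian problem with constant relative gap (Definition 2). Every language in NP has one. The corresponding form of the quantum PCP conjecture implies that every language in QMA, and so every language in BQP, has one.

**Theorem 2.** *For every language $L$ with a quantum PCP, there are a finite set $\mathcal T$ of positive qubit terms of constant locality and constants $\alpha<\beta$ such that approximating Max-$\mathcal T$ within any ratio in $[\alpha,\beta]$ is polynomial-time Turing equivalent to $L$.*

Parekh and Thompson also ask whether product states combined with ansatzes for low-degree subgraphs give the best approximations. For our terms, we rule out every shallow ansatz without any complexity assumption.

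**Theorem 3.** *There are a finite set $\mathcal T$ of positive qubit terms of constant locality and constants $\alpha<\beta$ with the following properties. A classical polynomial-time algorithm achieves ratio $\beta$ on every instance, using a stabilizer state followed by constant-size isometries. On an infinite family of $n$-qubit instances, no state prepared in depth $o(\log n)$ achieves ratio $\alpha$.*

**A new rigidity theorem.** Monogamy can bound the degree of an instance, but bounded-degree instances can still encode NP-hard problems. We exclude them with Theorem 4. For any efficiently constructible family of bounded-degree graphs, it gives finitely many quadratic inequalities that force part of the instance to be close to a disjoint union of members of the family. The error is independent of the size of the graphs. We obtain actual copies, and not merely graphs that map onto members of the family. This matters for Theorem 2, because a quantum witness cannot be pulled back along a many-to-one map.

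**Related work.** The closest work is by Meiburg [Mei21]. He uses monogamy to pair up qudits, and obtains quantum constraint problems complete for $\mathrm{BQP}_1$, QCMA and coRP, also on qubits. We borrow his pairing idea. His results concern exact satisfiability with an inverse-polynomial gap, where one defect suffices to dispose of an instance. At a constant ratio, a constant fraction of the instance may be arbitrary. The classification of Cubitt and Montanaro [CM16] also concerns inverse-polynomial precision. A classical precedent is the theorem of Feder and Vardi [FV98] that monotone monadic SNP with inequality captures NP.

Pirnay et al. [PUW+22] and Szegedy [Sze22] derive quantum approximation advantages from the hardness of RSA or factoring. Their instances are restricted to the image of a reduction, whereas Corollary 1 fixes only the allowed terms. See also [Had26] on quantum approximation classes for classical problems.

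The rigidity proof starts from Kun's expander decomposition for groups with property (T) [Kun16] and the group of almost automorphisms of Kun and Thom [KT19]. See [BC23, AT26] for related stability results. We prove the algorithmic versions that we need.

**Open questions.** Can the same behavior occur with two-qubit terms? How large can $\beta/\alpha$ be? Our results do not decide whether Quantum Max Cut itself has a sharp threshold.

## 2 Preliminaries

The results we quote are stated in Appendix A.

### 2.1 Problem Statement

**Definition 1 (Max-$\mathcal T$).** An instance is $H=\sum_e\omega_eH_e$. Each $\omega_e\ge0$ is rational, and each $H_e$ is a member of $\mathcal T$ applied to a tuple of distinct qudits. A *$\beta$-approximation* outputs a number in $[\beta\lambda_{\max}(H),\lambda_{\max}(H)]$.

**Definition 2 (Quantum PCP).** A language $L$ has a quantum PCP if there are $\gamma>0$ and a polynomial-time map from strings $w$ to $n$-qubit Hamiltonians $H_w$ with
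$$\lambda_{\max}(H_w)\ge\gamma n\quad(w\in L),\qquad \lambda_{\max}(H_w)\le0\quad(w\notin L).$$
The terms come from a fixed finite set of Hermitian operators, and each qubit lies in $O(1)$ terms.

Other thresholds and arbitrary bounded local terms reduce to this form by shifting and rounding.

Let $\Sigma_{ij}$ be the projector onto the symmetric subspace of qubits $i,j$, so that $I-\Sigma_{ij}$ is the Quantum Max Cut term. The linear triangle inequality in [PT22, Lemma 1] gives
$$\Sigma_{12}+\Sigma_{13}\succeq I/2.\tag{1}$$

### 2.2 Actions and Rules

An *action* of a finite set $S$ of generators consists of a finite set $Y$, a permutation of $Y$ for each generator, and a positive invariant probability measure $\mu$. Words in the generators and their inverses then act on $Y$. For a word $u$ and a vector-valued function $f$, put
$$\mathcal E_u(f)=\mathbb E_{y\sim\mu}\|f(uy)-f(y)\|^2 .$$

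**Definition 3 (System).** A *system* consists of a generator set $S$, a constant $C_0$, and finitely many *rules* $(u,U)$, where $u$ is a word and $U$ is a finite set of words. We identify a rule with the quadratic form
$$Q(f)=\mathcal E_u(f)-C_0\sum_{v\in U}\mathcal E_v(f).$$
An action is a *$\delta$-model* if $Q(f)\le\delta$ for every rule and every $f$ with values in a Euclidean unit ball.

We often take $f$ to be the indicator vector of the class of $y$ in a partition. The rule then says that a partition nearly preserved by $U$ is nearly preserved by $u$. In particular, the rule $(u,\emptyset)$ forces $u$ to fix all but measure $\delta$ of $Y$. We call such a word $u$ a *relator*.

Two actions are *$\varepsilon$-close* if there is a bijection between subsets of measure at least $1-\varepsilon$ under which the measures differ by at most $\varepsilon$ in $\ell_1$ and each generator agrees outside measure $\varepsilon$.

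### 2.3 A Normal Form

A *graph* is an action of generators $\pi_1,\dots,\pi_d$. Place a qudit of fixed dimension at each point. A *local operator* $h$ assigns to $y$ a Hermitian operator $h(y)$ on $y,\pi_1y,\dots,\pi_dy$, depending only on which of these points coincide. For a graph $F$, write $\lambda(F)=\lambda_{\max}(\mathbb E_yh(y))$. This value differs by $O(\varepsilon)$ between $\varepsilon$-close graphs.

**Lemma 1.** *Let $L$ have a quantum PCP. There are a local operator $h$ and a polynomial-time map $w\mapsto F_w$, where $F_w$ is a uniformly weighted graph on $\{0,1\}^m$ with $m\ge2$ and $2^m\ge|w|$, such that*
$$\lambda(F_w)\ge1\quad(w\in L),\qquad\lambda(F_w)=0\quad(w\notin L).$$
*The one-point graph has $\lambda=0$, and $h$ vanishes when all qudits hold a fixed blank label. If $L\in\mathrm{NP}$, we may take $h$ to be a single function of the $d+1$ basis labels, such that a witness yields labels with $h\equiv1$.*

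*Proof.* Take disjoint copies of $H_w$ so that it has at least $|w|+2$ qubits and two terms. Create a point for each qubit and each term, and pad to a power of two. One permutation cycles through the term points and fixes the rest. For each term type $\tau$, position $i$ and number $j$, one involution exchanges each term of type $\tau$ with its $i$th qubit, provided it is the $j$th term on that qubit.

The permutations that move $y$ now determine whether $y$ is a term, its type, and where its qubits are. Let $h_0(y)$ be a large constant multiple of that term, and zero for all other patterns. The top eigenvalue of $\mathbb E h_0$ is at least $1$ for $w\in L$ and at most $0$ otherwise.

For $L\in\mathrm{NP}$, use instead the 3-coloring instance of Fact 2, padded in the same way. Take two copies and split the edges into matchings. Each matching defines an involution that sends unmatched vertices to their twins. A proper coloring extends to the second copy by shifting colors. Let $h_0(y)=1$ if $y$ differs in color from all its neighbors, and let it be a large negative constant otherwise.

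In both cases, add a bit $z$ at every point and the permutations of an explicit expander. Put
$$h(y)=z(y)h_0(y)-C'\sum_\pi\big(z(\pi y)-z(y)\big)^2,$$
summing over the expander permutations. For fixed $z$ and any state,
$$\mathbb E[z\langle h_0\rangle]\le\mathbb E z\cdot\mathbb E\langle h_0\rangle+2\|h_0\|\operatorname{Var}z.$$
For large $C'$, the penalty dominates the last summand. The choices $z\equiv0$ and $z\equiv1$ give the remaining claims. ∎

## 3 Algorithm and Analysis Overview

### 3.1 The Rigidity Theorem

**Theorem 4.** *Let $w\mapsto F_w$ be any polynomial-time map to uniformly weighted graphs on $\{0,1\}^m$, with $d$ fixed, $m\ge2$ and $2^m\ge|w|$. There is a system whose generators include $\pi_1,\dots,\pi_d$ such that:*

*(a) From $w$ one can construct in polynomial time a uniformly weighted $0$-model $Y_w$ whose graph $(\pi_1,\dots,\pi_d)$ is a disjoint union of copies of $F_w$.*

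*(b) For every $\varepsilon>0$ there is $\delta>0$ such that the graph of every $\delta$-model is $\varepsilon$-close to a weighted disjoint union of graphs $F_w$ and one-point graphs. The strings $w$ and the identification can be found in polynomial time.*

Fix $L$, the data of Lemma 1, and this system. Let $C\ge1$ bound $\|h\|$. For an action $Y$, we write $\lambda(Y)$ for the value of its graph.

### 3.2 An Algorithm for Actions

We let a state earn energy by exhibiting a violated rule. For a constant $K$, extend each point's label by a number $f_Q(y)\in[-1,1]\cap K^{-2}\mathbb Z$ for every rule $Q=(u,U)$. These numbers are zero in the blank label. Define
$$r(y)=\frac18\sum_Q\Big[\big(f_Q(uy)-f_Q(y)\big)^2-C_0\sum_{v\in U}\big(f_Q(vy)-f_Q(y)\big)^2\Big].$$
In a $0$-model, $\mathbb E r\le0$ for all labels.

**Algorithm 1.** *Input:* an action $Y$.

1. For each rule, solve the SDP maximizing $Q(f)$ subject to $\|f(y)\|\le1$, to accuracy $\delta_0/2$. Accept if this finds $f$ with $Q(f)\ge\delta_0/2$.
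2. Otherwise $Y$ is a $\delta_0$-model. Apply Theorem 4(b) and query the oracle on every string found.
3. Accept if the copies of graphs $F_w$ with $w\in L$ have total measure $\theta\ge1/(16C)$. Otherwise reject.

**Lemma 2.** *There are constants $\delta_0,K,\eta>0$ such that, if Algorithm 1 accepts, one of the following holds.*

*(i) Labels with $r\le1/2$ everywhere and $\mathbb E r\ge\eta$ can be computed in polynomial time.*

*(ii) $\lambda(Y)\ge\eta$. For $L\in\mathrm{NP}$, witnesses yield labels with $\mathbb E\min(h,1/2)\ge\eta$.*

*If it rejects, then $\lambda(Y)\le1/8$, and $\mathbb E r\le1/8$ for all labels.*

*Proof.* Take $\delta_0$ smaller than the reciprocal of the number of rules. Also take it small enough that the identification in step 2 changes the averages of $h$ and $\min(h,1/2)$ by at most $\varepsilon=1/(64C)$. Then $\theta-\varepsilon\le\lambda(Y)\le C\theta+\varepsilon$. In the NP case, witness labels on the yes-copies and blank labels elsewhere give $\mathbb E\min(h,1/2)\ge\theta/2-\varepsilon$. This covers both outcomes of step 3.

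Suppose step 1 accepts. Let $g(y)=\langle f(y),s\rangle$, where $s$ is a vector of 4-wise independent signs. Then $\mathbb E_sQ(g)=Q(f)$ and $\mathbb E_sg(y)^4\le3$. Truncate $g$ to $[-K,K]$ and round it to a multiple of $1/K$, obtaining $g'$. The mean squared change is $O(K^{-2})$, so
$$\mathbb E_sQ(g')\ge\delta_0/2-O(1/K)\ge\delta_0/4$$
for large $K$. Search the polynomial-size sample space for a good $s$. Set $f_Q=g'/K$, and use zero for the other rules. This gives (i). ∎

The next lemma turns approximately balanced weights into an action.

**Lemma 3.** *Let $\omega$ be a probability vector. Suppose each $g\in S$ is a partial injection with*
$$\sum_{v\notin\operatorname{dom}g}\omega(v)+\sum_{v\in\operatorname{dom}g}|\omega(v)-\omega(gv)|\le\delta.$$
*In polynomial time one can find an action with $\|\mu-\omega\|_1=O(\sqrt\delta)$ that agrees with the partial injections outside measure $O(\sqrt\delta)$.*

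*Proof.* Discard points of weight zero. Group the rest by $\lfloor t+\log_{1+\sqrt\delta}\omega(v)\rfloor$, with $t$ uniform in $[0,1]$. The probability that $v$ and $gv$ are separated, times $\min(\omega(v),\omega(gv))$, is $O(|\omega(v)-\omega(gv)|/\sqrt\delta)$. So one of the polynomially many groupings cuts edges of total weight $O(\sqrt\delta)$. Delete those edges, average the weights within each group, and complete the injections within each group. ∎

### 3.3 Technical Overview

We arrange that a baseline energy is easy to achieve, and that the hard instances have either the baseline or the largest possible excess over it. To beat the resulting ratio, an algorithm needs only a small gain on instances whose excess is nearly maximal. On those instances, (1) forces the edges of each type to be nearly a matching. If the weights are unbalanced, a simple state gains energy. Otherwise the instance is nearly an action, and Algorithm 1 certifies a gain.

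**Organization.** Section 4 proves Theorem 1, and Section 5 proves Theorems 2 and 3, assuming Theorem 4. Section 6 proves Theorem 4.

## 4 Universality for 2-Local Hamiltonians

### 4.1 The Terms

Let $L\in\mathrm{NP}$ and $p=h+r$. Then $p(y)$ is a function of the labels at the points $uy$, for words $u$ of length at most a constant $R$.

The *slots* are $0$ and the pairs $(g,\pm)$ for $g\in S$. Each qudit has the following registers:

- a *bet* and a *flag*, each naming a slot;
- an *activity* bit;
- a *view*, which gives a label for each word of length at most $R$;
- one qubit for each slot $(g,\pm)$.

The views at $v,v'$ *agree along $g$* if $\mathrm{view}_v(ug)=\mathrm{view}_{v'}(u)$ and $\mathrm{view}_{v'}(ug^{-1})=\mathrm{view}_v(u)$ for all $|u|<R$. Define
$$n_0(v)=\min\Big\{\tfrac12\big(1+\mathrm{act}_v\big),\ p(\mathrm{view}_v)+\tfrac12[\mathrm{flag}_v\ne0]\Big\},$$
$$n_g(v,v')=-\tfrac12[\mathrm{flag}_v=(g,+)]-\tfrac12[\mathrm{flag}_{v'}=(g,-)]-P\,[\text{views disagree along }g]-\mathrm{act}_v\,\Sigma .$$
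Here $\Sigma$ acts on qubit $(g,+)$ of $v$ and qubit $(g,-)$ of $v'$, and $P$ is a constant. We also allow the one-qudit operator $n_g(v,v)$. The operator $n_0(v)$ *uses* slot $0$ of $v$, and $n_g(v,v')$ uses the two slots just named.

Let $C_1$ bound the norms of these operators. To obtain the terms of $\mathcal T$, add $C_1I$ to each operator, and add $M[\mathrm{bet}_v=\tau]$ for each slot $\tau$ of a qudit $v$ that it uses. The constant $M$ is chosen last.

For an instance of total weight $W$, let $\omega_\tau(v)$ be the weight using slot $\tau$ of $v$, and put $N=\sum_v\max_\tau\omega_\tau(v)$. Let $H'$ be the weighted sum of the operators $n_0,n_g$, and let $\nu=\lambda_{\max}(H')$. The bets are separate registers, so
$$\lambda_{\max}(H)=MN+C_1W+\nu,\qquad 0\le\nu\le N.\tag{2}$$
For the lower bound, take every qudit inactive, unflagged and blank.

An action $Y$ defines an instance with weight $\mu(y)$ on $n_0(y)$ and on each $n_g(y,gy)$. Write $H'_Y$ for its operator $H'$.

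**Lemma 4.** *For large $P$, $\lambda_{\max}(H'_Y)$ is the maximum of $\mathbb E\min(p,1)$ over all labels. Any labels also give a basis state of energy $\mathbb E\min(p,1/2)$.*

*Proof.* Given labels, use truthful views and no flags. Making every qudit inactive proves the second claim. Making every qudit active and placing a singlet on every edge gives energy $\mathbb E\min(p,1)$.

For the upper bound, drop the $\Sigma$ penalties and consider a basis state. Removing the flag at $y$ loses at most $\mu(y)/2$ and saves exactly $\mu(y)/2$. Label each point by the entry of its view at the empty word. A view is truthful unless a disagreeing edge lies within distance $R$. Each edge is that close to $O(1)$ points, all of the same measure. So for large $P$, making all views truthful does not lower the energy. ∎

### 4.2 Performance on Arbitrary Instances

**Lemma 5.** *There is $\delta>0$, independent of $M$, and a polynomial-time oracle algorithm that outputs $\tilde\nu\in\{0,\delta N/2\}$ with $\tilde\nu\le\nu$. It outputs $\delta N/2$ whenever $\nu\ge(1-\delta)N$.*

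*Proof.* Let $\Delta=\sum_v\max_\tau(\omega_0(v)-\omega_\tau(v))$. Inactive blank qudits that flag their lightest slots have energy $\Delta/2$. If $\Delta\ge\delta N$, output $\delta N/2$.

Otherwise, merge parallel copies of each term. Call a $g$-edge *dominant* if it carries more than half of the weight in both of its slots. The dominant $g$-edges form a partial injection. Run the procedure of Lemma 3 on these injections and the normalized weights $\omega_0$, obtaining an action $Y$.

Output $\delta N/2$ if Algorithm 1 accepts $Y$ and the weight vectors of $H'$ and $NH'_Y$ differ by at most $\eta N/(2C_1)$ in $\ell_1$. Otherwise output $0$. Lemmas 2 and 4 show that $\tilde\nu\le\nu$ when $\delta\le\eta$. Here the unused part of each label is left blank.

Now suppose $\nu\ge(1-\delta)N$ and $\Delta<\delta N$. Since $\nu\le\sum_v\omega_0(v)$, every slot $\tau$ satisfies
$$\sum_v|\omega_\tau(v)-\omega_0(v)|\le2\delta N.\tag{3}$$
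Choose an optimal state in which all registers other than the slot qubits are in a basis state. Inactive qudits have total $\omega_0$-weight at most $2\delta N$. By (3), the edges leaving them have weight $O(\delta)N$. The other edges pay their $\Sigma$ penalties, so
$$\sum_e\omega_e\langle\Sigma_e\rangle=O(\delta)N.$$

Call an edge *bad* if $\langle\Sigma_e\rangle\ge1/4$. Bad edges have weight $O(\delta)N$. By (1), each slot contains at most one edge that is not bad. If that edge is not dominant, its weight is at most the bad weight in one of its slots. Hence all nondominant edges together have weight $O(\delta)N$.

With (3), this verifies the hypothesis of Lemma 3 with parameter $O(\delta)$. It also shows that the two weight vectors differ by $O(\sqrt\delta)N$. For small $\delta$ the distance test passes, and $\lambda_{\max}(H'_Y)>1/4$. By Lemmas 2 and 4, Algorithm 1 cannot reject. ∎

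*Proof of Theorem 1.* Output $MN+C_1W+\tilde\nu$. Lemma 5 gives $\nu-\tilde\nu\le(1-\delta/2)N$. By (2), the ratio is at least
$$\beta=1-\frac{1-\delta/2}{M}.$$
Every lower bound used above is attained by a basis state, which can be computed from witnesses.

For hardness, map $w$ to the instance defined by $Y_w$. It has $N=1$ and $W=1+|S|$. By Lemmas 1 and 4, $\nu=1$ if $w\in L$, and $\nu=0$ otherwise. These cases are distinguished by any approximation of ratio
$$\alpha=1-\frac1{M+C_1(1+|S|)+2}.$$
For large $M$ we have $\alpha<\beta$. ∎

## 5 Quantum Witnesses and Qubit Terms

### 5.1 The Terms

Now let $L$ have a quantum PCP. A logical qudit consists of the qudit of Lemma 1, the numbers $f_Q$, the slot qubits, and a bit $z_g$ for each $g\in S$. Replace $r(y)$ by
$$r(y)+\sum_g\big(z_g(gy)-z_g(y)\big).$$
This does not change its mean in any action.

Let $D$ be the logical dimension. A *site* is an ordered tuple of $2D+1$ qubits, with code space spanned by
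$$\sum_{|x|=2j}\ \prod_i i^{x_i}\,|x\rangle,\qquad j=1,\dots,D.$$

**Lemma 6.** *No nonzero vector lies in the code spaces of two distinct overlapping sites.*

*Proof.* The support of such a vector is invariant under permutations of either site, and hence under permutations of their union. Suppose some qubit lies in the second site only. In any string of the support, the first site contains both a $0$ and a $1$. Exchanging one of them with that qubit makes the weight of the first site odd, which is impossible.

If the sites differ only by a reordering $\sigma$, compare the amplitudes before and after moving a single $1$. This gives $\sigma(i)/\sigma(j)=i/j$ for all $i,j$, so $\sigma$ is the identity. ∎

A *patch* assigns a site to every word of length at most $R$, with sites pairwise equal or disjoint. Its *center* is the site of the empty word. It has a $g$-edge from the site of $u$ to that of $gu$, and from the site of $g^{-1}u$ to that of $u$. We require its $g$-edges to form a partial injection.

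Each patch carries three commuting operators $e,r,h$. When all its sites are in the code space, $e$ projects onto singlets along all its edges, and $r,h$ are the logical operators at its center. On the orthogonal complement, $e=0$ and $r=h=-C$. We enlarge $C$ so that it also bounds $r$.

A term acts on $t$ disjoint patches. Writing bars for averages over these patches, it is
$$I+\min\Big\{\tfrac12(1+\bar e),\ \max\big(0,\ \min(\bar r,\tfrac12),\ 2\bar h\big)\Big\}.$$
There are finitely many terms, one for each choice of coincidence patterns. Normalize the total weight to $1$, and write $\lambda_{\max}(H)=1+\nu$, so that $0\le\nu\le1$.

### 5.2 Analysis

*Proof of Theorem 2.* We first give an oracle algorithm that certifies $\nu\ge\delta$ whenever $\nu\ge1-\delta$, for some $\delta>0$ independent of $t$.

Consider the distribution of a random patch of a random term. If a state gives $r$ or $h$ mean at least $x$ under this distribution, then $\nu\ge x/(2C)$. The algorithm checks the bounds on weights used below, and reports a certificate only if they hold.

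Suppose $\nu\ge1-\delta$. In an optimal state, $e$ has mean at least $1-2\delta$. Also $2\bar h\ge3/4$ with probability at least $1-4\delta$, so $h$ has mean at least $1/4$ for small $\delta$.

Two patches *conflict* if they have distinct overlapping sites, or distinct edges using the same slot. By Lemma 6 and (1), there is a constant $c>0$ such that conflicting patches cannot both have $\langle e\rangle\ge1-c$. The conflict graph therefore has a vertex cover of weight $O(\delta)$. Find one with the standard 2-approximation and delete it. The remaining sites are disjoint, the edges form partial injections, and each patch is determined by its center. Moving these sites into the code space does not lower $h$ on the remaining patches.

Suppose that, for some $g$, the laws of the center and of its $g$-neighbor differ by at least $\sqrt\delta$ in total variation. Then a choice of the bits $z_g$ gives $r$ mean $\sqrt\delta-O(\delta)$, which certifies $\nu\ge\delta$.

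Otherwise, Lemma 3 gives an action $Y$ whose patch distribution is within $O(\delta^{1/4})$ of ours. Then $\lambda(Y)>1/8$, so Algorithm 1 accepts. By Lemma 2, some state gives $r$ or $h$ mean at least $\eta-O(\delta^{1/4})$. This again certifies $\nu\ge\delta$.

Output $1+\delta$ if a certificate is found, and $1$ otherwise. The ratio is at least $\beta=1/(2-\delta)$.

For hardness, take $t$ disjoint copies of $Y_w$. Use all terms consisting of one patch from each copy, with equal weights. If $w\in L$, put singlets on all edges and an optimal state for $h$ on each copy. Chebyshev's inequality gives $\nu\ge1-O(1/t)$.

If $w\notin L$, then $\mathbb E_yh(y)\preceq0$ on each copy. Using $x_+\le\exp(x)$, and $\exp(x)\le1+x+x^2$ for $|x|\le1$, we get for large $t$
$$\mathbb E\,(\bar h)_+\preceq t^{-1/2}\Big(\mathbb E_y\exp\big(h(y)/\sqrt t\big)\Big)^{\otimes t}\preceq t^{-1/2}\exp(C^2)\,I.$$
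The same holds for $r$, so $\nu=O(t^{-1/2})$. Thus ratio $\alpha=1/2+O(t^{-1/2})$ is $L$-hard, and $\alpha<\beta$ for large $t$. ∎

*Proof of Theorem 3.* Let $H_w=\varepsilon nI-H^{(n)}$, where $H^{(n)}$ is the first Hamiltonian of Fact 7 with $n\ge|w|$. Apply the construction with $L$ the set of all strings, and with $h=h_0$ in Lemma 1. The bit $z$ is unnecessary, because there are no no-instances. The algorithm needs no oracle. Its states consist of basis states and marginals of stabilizer ground states, encoded site by site.

Consider a state of sublogarithmic depth on the hard instance. Decoding the sites adds constant depth, so Fact 7 shows that $h$ has nonpositive mean on each of the $t$ copies. The same is true of $r$ in every state. Random patches from two different copies have disjoint light cones with probability tending to $1$. Hence $\bar h$ and $\bar r$ have variance $O(1/t)$ on large instances, and the energy is $1+O(t^{-1/2})$. The optimum is $2-O(1/t)$. ∎

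## 6 Rigidity

The proof first identifies a model with a product $X^k$, whose factors we use as registers. It then identifies the remaining generators with arithmetic operations on these registers. Finally, it uses the operations to check a PCP asserting that $\pi_1,\dots,\pi_d$ describe some $F_w$.

In this section, $o(1)$ denotes a bound that depends only on $\delta$ and the system, and tends to zero with $\delta$. It never depends on the size of the action. "Most" means all but an $o(1)$ fraction, and we use Markov's inequality freely. Algorithms may have these bounds built in. A *near-bijection* restricts to a bijection between most of its domain and most of its range. An action that is $o(1)$-close to an $o(1)$-model is again an $o(1)$-model, so we may make a bounded number of such replacements.

### 6.1 Expanding Pieces

Let $\Gamma=E_8(\mathbb Z)$, and let $\Lambda=\Gamma^k$ for a constant $k$. We use this group because it has property (T) and all its finite quotients have trivial center (Fact 1). Fix a finite presentation of $\Lambda$ whose generating set $A$ is a union of generating sets of the factors. Averages over $A$ include inverses.

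For a list $\mathcal A$ of permutations and a set $T$, put $\partial T=\mathbb E_{a\in\mathcal A}|aT\setminus T|$. An *$\varepsilon$-smoothing* of $T$ is a set $T^*$ with $|T^*\triangle T|\le|T|/100$ and $\partial T^*\le\varepsilon|T|$. Suppose a function $\varphi$ with values in $[0,1]$ satisfies
$$\|\varphi-1_T\|_1\le|T|/300,\qquad\mathbb E_a\|a\varphi-\varphi\|_1\le\varepsilon|T|/3.\tag{4}$$
Averaging over thresholds in $[1/3,2/3]$ shows that one of its level sets is an $\varepsilon$-smoothing.

The next two lemmas are algorithmic versions of arguments of Kun [Kun16].

**Lemma 7.** *There is $\eta_0>0$ such that, for every $\varepsilon>0$, there are $\gamma>0$ and a finite set $\mathcal R$ of words trivial in $\Lambda$ with the following property. Let $A$ act by arbitrary permutations of a finite set. If $\partial T\le\eta_0|T|$, and at most $\gamma|T|$ points of $T$ are moved by words in $\mathcal R$, then an $\varepsilon$-smoothing of $T$ can be computed in polynomial time.*

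*Proof.* Let $K=(I+\mathbb E_aa)/2$. By property (T), there is $\kappa>0$ such that
$$\|\xi-K^t\xi\|^2\le\langle\xi,(I-K)\xi\rangle/\kappa$$
in every unitary representation of $\Lambda$, for every $t$. Fix $t$. We claim that suitable $\mathcal R,\gamma$ ensure
$$\|1_T-K^t1_T\|^2\le\eta_0|T|/\kappa.$$

If not, take counterexamples with $\gamma\to0$ and with $\mathcal R$ exhausting the words trivial in $\Lambda$. The positive definite functions $u\mapsto|uT\cap T|/|T|$ on the free group have a pointwise convergent subsequence. The limit equals $1$ on those words, so it comes from a unit vector $\xi$ in a representation of $\Lambda$. This vector has $\langle\xi,(I-K)\xi\rangle\le\eta_0/2$ and $\|\xi-K^t\xi\|^2\ge\eta_0/\kappa$, a contradiction.

For any permutations, $0\preceq K\preceq I$, so $\langle K^t1_T,(I-K)K^t1_T\rangle\le|T|/t$. By Cauchy–Schwarz, $\varphi=(K^t1_T)^2$ satisfies (4) when $\eta_0$ is small and $t$ is large. ∎

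Call a list $\mathcal A$ of permutations of a uniformly weighted set *expanding* if every $f$ with values in a unit ball satisfies
$$\mathbb E_{y,y'}\|f(y)-f(y')\|^2\le O\big(\mathbb E_a\mathcal E_a(f)\big)+o(1).$$

**Lemma 8.** *Suppose a system contains the relators of $\Lambda$ on $A$, and the rule $(g,A)$ for every generator $g$. Then every $\delta$-model is $o(1)$-close to a disjoint union of uniformly weighted $o(1)$-models on which $A$ is expanding. They can be found in polynomial time.*

*Proof.* Apply Lemma 7, letting $\varepsilon\to0$ slowly enough that the points moved by $\mathcal R$ have measure $o(\gamma)$. Work in one orbit, where $\mu$ is uniform. We repeatedly remove a set from the remaining points $W$, starting each search with $Z=W$.

Fix a small constant $c>0$. If $|Z|=1$, or the principal submatrix of $I-K$ on $Z$ has second smallest eigenvalue at least $c$, remove $Z$ as a *piece*.

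Otherwise, the lowest two eigenvectors yield two nonnegative functions with disjoint supports in $Z$ and Rayleigh quotients at most $c$. Apply Cheeger rounding to the one with smaller support. This gives a nonempty $T\subseteq Z$ with $|T|\le|Z|/2$ and $\partial T\le\eta_0|T|$. If more than $\gamma|T|$ of its points are moved by $\mathcal R$, discard $T$. If not, continue the search with $Z=T^*\cap W$. This set is nonempty and smaller than the previous $Z$.

The discarded sets are disjoint, so they have measure $o(1)$. When a piece $Z$ is removed, only $O(\varepsilon|Z|)$ edges of $A$ join it to the rest of $W$. Thus $A$ nearly preserves the partition, and the rules $(g,A)$ show that every generator does. Redefine the generators on measure $o(1)$ so that they preserve it exactly. The maximum of each $Q$ is nonnegative and additive over the parts, so most pieces are $o(1)$-models.

On most pieces, $1_Z$ has Rayleigh quotient $o(1)$. The quotients of two orthogonal functions on $Z$ sum to at least $c$. So every mean-zero function on $Z$ has quotient at least $c/2$. Apply this to the coordinates of $f-\mathbb E_Zf$. The boundary edges contribute $o(|Z|)$ in total, which proves expansion. ∎

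### 6.2 Recovering a Group

Let $\operatorname{dist}$ denote normalized Hamming distance. For a permutation $f$, put $D(f)=\mathbb E_{a\in\mathcal A}\operatorname{dist}(fa,af)$.

**Lemma 9.** *Let $\mathcal A,\mathcal B$ be expanding lists on $Y$, with $D(b)=o(1)$ for all $b\in\mathcal B$. Suppose that, whenever $D(f)$ is below a fixed positive constant, we can compute an $o(1)$-smoothing of $\{(y,fy)\}$ under the diagonal action of $\mathcal A$ on $Y^2$. Then we can compute a finite group $G$, generated by elements $[b]$, and a near-bijection $\iota:Y\to G$ with $\iota(by)=[b]\iota(y)$ for most $(b,y)$. All computations take polynomial time.*

*Proof.* The first two steps follow Kun and Thom [KT19].

*Repairing a permutation.* Let $T^*$ be the smoothing for $f$. Let $F$ be the set of $y$ whose row in $T^*$ contains exactly one point, which is also alone in its column. For at least $0.98|Y|$ values of $y$, this holds with the point $(y,fy)$.

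If $y\in F$, and $T^*$ agrees with $a^{-1}T^*$ on that row and column, then $ay\in F$ and its point is the translate by $a$. This fails for an $o(1)$ fraction of pairs $(a,y)$. By expansion, $F$ contains most points. Extend the resulting injection to a permutation $f^*$. Then $D(f^*)=o(1)$ and $\operatorname{dist}(f,f^*)\le0.02$.

*The group.* Let $\varepsilon=o(1)$ bound all $D(b)$ and all $D(f^*)$. If $D(f),D(f')\le2\varepsilon$, the set where $f$ and $f'$ agree is nearly invariant. So their distance is either $o(1)$ or $1-o(1)$. Having distance below $1/2$ is therefore an equivalence relation on $\{f:D(f)\le\varepsilon\}$.

The function $D$ is subadditive and invariant under inversion, and Hamming distance is bi-invariant. Hence the classes form a group under $[f][f']=[(ff')^*]$. Let $G$ be the subgroup generated by the classes $[b]$, and choose representatives $f_s$. Uniformly in $s,t\in G$,
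$$\operatorname{dist}(f_sf_t,f_{st})=o(1).\tag{5}$$

*Injectivity.* Define $\Phi_y:G\to Y$ by $\Phi_y(\gamma)=f_\gamma y$, and put $\Phi_y^s(\gamma)=\Phi_y(\gamma s)$. Distinct points $y$ give maps at distance exactly $1$. By (5), most $y$ are *typical*, meaning that $\mathbb E_t\operatorname{dist}(\Phi_y^t,\Phi_{f_ty})=o(1)$.

For typical $y$ and any $s$, choose $t$ so that this distance is $o(1)$ at both $t$ and $ts$. Then
$$\operatorname{dist}(\Phi_y^s,\Phi_y)=\operatorname{dist}(\Phi_y^{ts},\Phi_y^t)$$
is within $o(1)$ of $0$ or $1$. Let $G_y$ be the set of $s$ for which it is below $1/2$.

For most $(a,y)$, both $y$ and $ay$ are typical and $\operatorname{dist}(\Phi_{ay},a\circ\Phi_y)=o(1)$. For these pairs $G_{ay}=G_y$. By expansion, $G_y$ is the same set for most $y$. Any $s$ in this set has $\mathbb E_\gamma\operatorname{dist}(f_{\gamma s},f_\gamma)=o(1)$, so $s=1$.

Thus, for most $y$, the map $t\mapsto f_ty$ is injective on the set of $t$ with $\operatorname{dist}(\Phi_y^t,\Phi_{f_ty})<1/4$. This set contains most of $G$. In particular, $|G|\le2|Y|$.

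*Surjectivity.* Let $\nu_y$ be the law of $f_\gamma y$ for uniform $\gamma$. By (5), $\mathbb E_{b,y}\|\nu_{by}-\nu_y\|_1=o(1)$. Apply expansion of $\mathcal B$ to the unit vectors $\sqrt{\nu_y}$. It shows that most $\nu_y$ are close to their average, which is uniform.

So for most $y$, the map $\Phi_y$ is a near-bijection. By (5), it also satisfies $b\Phi_y(\gamma)=\Phi_y([b]\gamma)$ for most $(b,\gamma)$. Enumerate $G$ by breadth-first search, try every $y$, and invert a suitable $\Phi_y$. ∎

### 6.3 A PCP Whose Queries Are Permutations

Let $V=\{0,1\}^m$. A *table test* has a constant $c$ and examines finitely many maps $q_j:V^{c_j}\to V^{c_j}$ and tables $T_i:V^{c_i}\to\{0,1\}^{m^c}$, where $c_i,c_j\le c$. Maps and tables are applied to the leading entries of a tuple. On a seed $\rho\in V^c$, a predicate computable in time $\mathrm{poly}(m)$ receives $\rho$, all the tuples $q_j(\rho)$, and the values of all tables at these tuples.

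**Lemma 10.** *There is a table test whose maps include $\pi_1,\dots,\pi_d:V\to V$, and whose tables include a table $T_0$ on $V$, such that:*

*(a) From $w$ one can compute in polynomial time tables and permutations, with $(\pi_j)=F_w$, that pass on every seed.*

*(b) If $m\ge2$ and arbitrary maps and tables pass on most seeds, then $(\pi_j)$ agrees at most points with some $F_w$. The string $w$ can be computed from $T_0$ in polynomial time.*

*Proof.* Encode $w$ in a constant-rate code that is efficiently decodable from a constant fraction of errors. Split the codeword into constant-size blocks indexed by $V$. These blocks form the honest table $T_0$.

Apply Fact 5 to the following pair language. The explicit input is $(v,\pi_1v,\dots,\pi_dv,T_0(v))$. The implicit input must encode a string $w$ such that $F_w$ lives on $V$ and these values are correct. Take the proximity parameter below half the relative distance of the code. Concatenate the codeword with the proofs for all $v$. The result has length $2^{O(m)}$, and the verifier reads $\ell=\mathrm{poly}(m)$ of its positions.

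We use the line and curve construction of [ALM+98]. Extend this string to a polynomial on $\mathbb F^r$ of degree $D=\mathrm{poly}(m)$. Here $|\mathbb F|=\mathrm{poly}(m)$ is a sufficiently large power of two, and $r\log|\mathbb F|=O(m)$.

The seed consists of $v$ as its first entry, the verifier's coins, points $a,b\in\mathbb F^r$, a scalar $t$, and padding bits. Fix distinct scalars $t_0,\dots,t_\ell$. Let $\gamma$ be the curve of degree at most $\ell$ that passes through $a$ at $t_0$ and through the queried positions at $t_1,\dots,t_\ell$. Put $t'=t_0$ if $t\in\{t_1,\dots,t_\ell\}$, and $t'=t$ otherwise. Then $\gamma(t')$ is exactly uniform.

There is a table of points, a table of line polynomials indexed by $(a,b)$, and a table of curve polynomials indexed by $(v,\text{coins},a)$. The predicate checks that:

- the line polynomial at $t$ equals the point table at $a+tb$;
- the curve polynomial at $t'$ equals the point table at $\gamma(t')$;
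- the verifier accepts the values of the curve polynomial at $t_1,\dots,t_\ell$.

Pad each address to a tuple over $V$, using the same padding bits for both point queries. The four addresses are supplied by maps $q_j$, and the predicate checks that they are correct. Each address is exactly uniform, so it extends to a permutation of $V^c$. This proves (a).

For (b), fix padding bits for which the test passes on most seeds. By Fact 4, the point table agrees at most points with a polynomial $p$ of degree at most $D$. A curve entry other than $p\circ\gamma$ differs from it at $t'$ with probability at least $1/2$. So most curve entries equal $p\circ\gamma$.

For most $v$, the verifier therefore accepts the string represented by $p$ with probability above $1/2$. The implicit input in that string is close to a unique codeword, which determines $w$. The explicit values are correct for all these $v$. In particular, $T_0$ decodes to $w$. ∎

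### 6.4 Proof of Theorem 4

The intended model is $Y_w=X^k$, where $X=E_8(\mathbb Z/2^m)$. Its size is polynomial in $2^m$. Since $2^m$ divides $|X|$, we may also identify the set $X$ with an abelian group $V\oplus R$, where $V=\mathbb F_2^m$ and $R$ is cyclic. The generators are:

- $A$, acting by right multiplication by the inverses of the generators of $\Lambda$;
- $B=B_1\cup\dots\cup B_k$, where $B_i$ acts by left multiplication on register $i$;
- the transpositions $s_i$ of registers $1$ and $i$;
- finitely many *gates*, each a permutation of $X^J$ for a fixed set $J$ of registers.

We include the rules $(g,A)$ for all generators $g$, and $(a,B)$ for all $a\in A$. To require that a word $u$ *fixes register $j$* means to include the rule $(u,B\setminus B_j)$. Below we add finitely many relators and such requirements, all true in the intended models. Property (T) then gives one constant $C_0\ge1$ that works for all $w$. One further rule is checked directly in Step 4. The constant $k$ is chosen large enough to supply the spare registers used below.

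We introduce the gates and rules while decoding an arbitrary $\delta$-model. By Lemma 8, it suffices to decode one expanding piece.

**Step 1: registers.** Include the relators of $\Lambda$ on both $A$ and $B$, and the commutators of $A$ with $B$. The rules $(a,B)$ make $B$ expanding. Lemma 7 supplies the smoothings required in Lemma 9, because both projections of $\{(y,fy)\}$ are bijective. So we may replace $Y$ by a finite group $G$ on which $B$ acts by left multiplication.

A left multiplication that fixes a point is trivial, so $G$ is a quotient of $\Gamma^k$. The images $G_i$ of the factors commute and have trivial centers. Hence
$$G=G_1\times\dots\times G_k.$$
Write $x_i$ for the coordinates. Property (T), applied to indicator vectors, gives the following.

> (∗) If a function on $G$ is unchanged at most points by each generator in $\bigcup_{i\notin J}B_i$, then it agrees at most points with a function of $x_J$.

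That function is found by plurality vote. Also, a word required to fix register $j$ does preserve $x_j$ at most points.

Require that $s_i$ is an involution, permutes the generators in $B$ by conjugation as intended, and fixes all registers other than $1$ and $i$. By (∗), at most points $x_1\circ s_i$ is a function of $x_i$, and $x_i\circ s_i$ is a function of $x_1$. These functions are inverse near-bijections. Use them to identify each $G_i$ with $X:=G_1$, so that $s_i$ becomes the transposition.

Require each gate on $J$ to commute with $B_i$ and to fix register $i$, for all $i\notin J$. By (∗), we may replace it by a permutation of $X^J$. Conjugation by transpositions moves it to any other registers.

**Step 2: addition.** Introduce the gate $(x,z)\mapsto(x+z,z)$, and require it to fix its second register. We may then write it as $(x,z)\mapsto(T_zx,z)$, with every $T_z$ a permutation. Let $P_{ij}$ be the copy intended to add register $j$ to register $i$. Require
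$$P_{12}P_{13}=P_{13}P_{12}=P_{32}^{-1}P_{13}P_{32},$$
and require $P_{12}s_2P_{12}^{-1}$ to fix register $1$. For most arguments, these give
$$T_zT_{z'}x=T_{z'}T_zx=T_{T_zz'}\,x,\qquad T_zx=T_xz.\tag{6}$$

The list $\mathcal A=(T_z)$ is expanding, because the last identity makes $(x,T_zx)$ nearly uniform. Let $T=\{(x,fx)\}$ for a permutation $f$, and put $\varphi=\mathbb E_zT_z1_T$. Then $\|\varphi-1_T\|_1\le2D(f)|T|$. Since $T_zz'$ is uniform for each $z$, (6) also gives $\mathbb E_z\|T_z\varphi-\varphi\|_1=o(|T|)$. So (4) supplies smoothings.

Apply Lemma 9, with $\mathcal B$ consisting of those $T_z$ for which $D(T_z)=o(1)$. By (6), this includes most $z$. We obtain a group in which $\iota(T_zx)=[z]\iota(x)$ for most $(z,x)$.

Fixing a suitable $x$ in $[z]\iota(x)=[x]\iota(z)$ shows that $z\mapsto[z]$ is a near-bijection. By (6), most pairs of group elements commute. In a nonabelian group at most $5/8$ of the pairs commute, so the group is abelian. Thus $[z]-\iota(z)$ is mostly constant, and $[T_zx]=[z]+[x]$ for most pairs. We may now assume that $X$ is an abelian group and that the gate is exactly addition.

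**Step 3: equations.** Introduce a gate for each map $q_j$ of Lemma 10. These act on a fixed tuple $\rho$ of seed registers. In the intended model they act on the $V$-parts and preserve the $R$-parts. They include $\pi_1,\dots,\pi_d$, which gives the copies required in (a).

A *symbol* is an $X$-valued function $f(a;z_1,\dots,z_r)$ that is additive in each $z_i$. Its *address* $a$ is a possibly empty tuple, and we allow $r=0$. For each symbol, introduce the gate that adds $f(a;z)$ to a target register $x$.

Require this gate to fix the argument registers and to commute with adding a spare register to $x$. Then the change in $x$ is mostly independent of $x$, so the gate adds some function of its arguments. Additivity in each $z_i$ is a relator, since the addition gate can form $z_i+z_i'$ in place.

For most addresses, Fact 3 corrects the function to be additive in $z_1$. Regard the result as a function with values in $\operatorname{Hom}(X,X)$, and repeat for the other arguments. This is valid because a nonzero map that is additive in each of $r$ arguments is nonzero on at least a $2^{-r}$ fraction of inputs. Set the function to zero at the remaining addresses. We may thus assume that every symbol is exactly additive in each $z_i$.

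An *expression* is built from registers, entries of the tuples $q_j(\rho)$, sums, differences and symbols. Addresses must be leading entries of $\rho$ or of some $q_j(\rho)$. For every expression, some fixed word adds it to a spare register and restores all other registers. As in [BC92], this follows by induction from
$$f(a;\tau_1,\dots,\tau_r)=\sum_{J\subseteq[r]}(-1)^{r-|J|}f\big(a;(z_i+[i\in J]\tau_i)_{i\le r}\big),$$
where the $z_i$ are spare registers. Addresses are supplied by conjugating with $q_j$. Hence any equation between expressions can be imposed as a relator, and it then holds for most inputs. If it is additive in every variable, it holds identically.

**Step 4: bit strings.** Introduce a constant $\mathbf 1$ and a biadditive symbol $\wedge$. They are intended to be the all-ones string and the bitwise product of the $V$-parts. Impose commutativity, associativity and
$$2(x\wedge y)=0,\qquad\mathbf 1\wedge(x\wedge y)=x\wedge y,\qquad x\wedge x=\mathbf 1\wedge x.$$
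The last equation is additive once the others hold. So $x\mapsto\mathbf 1\wedge x$ is a projection, and $X=V\oplus R$, where its image $V$ is a Boolean ring. Compute an isomorphism $V\cong\mathbb F_2^I$. From now on, we compose all symbols with this projection in their values and additive arguments.

Introduce a constant $e$ and additive maps $\sigma,\sigma',\psi$. Impose, on $V$,
$$\sigma(x\wedge y)=\sigma x\wedge\sigma y,\qquad\sigma'\sigma x+e\wedge x=x,\qquad\psi(x+\sigma x)=x.\tag{7}$$
In the intended model, $e$ is the basis vector $e_0$, and $(\sigma x)_i=x_{i+1}$ with $x_m=0$. The map $\sigma'$ is the opposite shift, and $\psi=\sum_{l\ge0}\sigma^l$.

Add the rule $(u,\{u'\})$, where $u$ adds $e\wedge x_2$ to $x_1$ and $u'$ adds $e$ to $x_1$. It holds in the intended model, because $uy\in\{y,u'y\}$. Applied to the partition into the sets $\{y,u'y\}$, it gives $e\wedge x\in\{0,e\}$ for most $x$. So $e$ has at most one nonzero coordinate.

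The first equation in (7) says that $(\sigma x)_i=x_{s(i)}$ for a partial map $s$ on $I$, with value zero where $s$ is undefined. The second says that every index outside the support of $e$ has a preimage under $s$. The third says that $s$ has no cycle, since $\sigma$ fixes the indicator of the indices with infinite forward orbit.

Therefore either $V=0$, or $I$ is a single path starting at the support of $e$. In the second case $I=\{0,\dots,m-1\}$ for some $m$, and $e,\sigma,\psi$ have their intended meanings.

**Step 5: the predicate.** Impose the equations saying that each $q_j$ preserves the $R$-parts. If $V=0$, then each $\pi_j$ fixes most points, and the graph is close to a union of one-point graphs. Assume $m\ge1$.

Regard elements of $V$ as unary relations on $I$, and table entries as $c$-ary relations. By Fact 6, the predicate of Lemma 10 has the form $\exists\vec U\,\forall\vec\imath\ \phi$, with $\phi$ quantifier-free. Add a conjunct saying that no index is both first and last, so that $m\ge2$.

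A *form* is an expression $F(\rho;z_1,\dots,z_r)$ that is additive in each $z_i$ and takes values in $\{0,e\}$. For each $\rho$, its values on basis vectors encode an $r$-ary relation on $I$. We have the following forms.

- For each table and each relation in $\vec U$, introduce a symbol $f$ and use the form $e\wedge f$. The relations in $\vec U$ have address $\rho$.
- The expression $\langle x,z\rangle=e\wedge\psi(x\wedge z)$ is the inner product times $e$. It encodes a string $x$ as a unary relation. Taking $x=\mathbf 1$, $e$ or $e':=\mathbf 1+\sigma\mathbf 1$ gives all indices, the first index or the last index.
- The forms $\langle z,z'\rangle$ and $\langle z,\sigma z'\rangle$ encode equality and successor.

Sums of forms encode exclusive or. Products of forms in disjoint variables encode conjunction. It remains to identify two variables of a form $F$. For this, introduce a new symbol with address $\rho$, let $Z$ be its form, and impose
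$$Z(z,z',z'')+Z(\sigma z,\sigma z',z'')=F(z\wedge z'',z'),$$
where the other variables are suppressed. On basis vectors this reads
$$Z(i,j,l)+Z(i-1,j-1,l)=[i=l]\,F(i,j),$$
with value zero at negative indices. The recurrence has a unique solution, and $Z(m-1,m-1,l)=F(l,l)$. So $Z(e',e',z'')$ encodes the diagonal of $F$.

Write $\neg\phi$ as a polynomial over $\mathbb F_2$ in its atoms. The operations above give a form that encodes it. Impose the equation that this form vanishes. In the intended model, all the symbols can be computed in polynomial time, by Lemma 10(a) and Fact 6. This completes the system and proves (a).

In the decoded model, each equation between forms holds identically in the variables $z_i$ for most $\rho$. So the predicate accepts most $\rho$. Fixing the $R$-parts of the seed registers gives maps and tables on $V$. For most such choices, they pass the table test on most seeds.

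The maps $\pi_j$ and the table $T_0$ depend only on the first seed register. By Lemma 10(b), for most values of its $R$-part, the maps $\pi_j$ agree at most points with some $F_w$, and $w$ is decoded from $T_0$. Each setting of the other $k-1$ registers gives a separate copy. This proves (b). ∎

## Appendix A. Relevant Results from Previous Work

**Fact 1.** The Chevalley group $\Gamma=E_8(\mathbb Z)$ is a higher-rank arithmetic lattice. It is finitely presented, and it and its finite powers have property (T) [BHV08]. Thus their lazy averaging operators have spectrum in $[0,1-\kappa]\cup\{1\}$ in every unitary representation, for some $\kappa>0$. By the congruence subgroup property [Mat69] and the description of normal subgroups [Vas86], the finite quotients of $\Gamma$ are the groups $E_8(\mathbb Z/N)$. These have trivial center [AH88]. Also $|E_8(\mathbb Z/2^m)|=2^{248(m-1)}|E_8(\mathbb F_2)|$.

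**Fact 2** ([ALM+98, Pet94, BOT02]). Every language in NP reduces to distinguishing 3-colorable bounded-degree graphs from those in which every 3-coloring has linearly many monochromatic edges. A proper coloring can be computed from a witness.

**Fact 3** ([BLR93]). Suppose a map between finite abelian groups violates $f(x+y)=f(x)+f(y)$ on a sufficiently small fraction $\varepsilon$ of pairs. Then $x\mapsto\operatorname{plurality}_y(f(x+y)-f(y))$ is a homomorphism at distance $O(\varepsilon)$ from $f$.

**Fact 4** ([ALM+98]). Let $|\mathbb F|$ be at least a sufficiently large constant times $D^3$. Suppose each pair $(a,b)$ is assigned a univariate polynomial of degree at most $D$, whose value at $t$ equals $f(a+tb)$ for all but a sufficiently small fraction $\varepsilon$ of triples $(a,b,t)$. Then $f:\mathbb F^r\to\mathbb F$ is $O(\varepsilon)$-close to a polynomial of total degree at most $D$.

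**Fact 5** ([BGH+05]). Fix a polynomial-time pair language and a constant proximity parameter. For explicit inputs of length $O(m)$ and implicit inputs of length $O(2^m)$, there is a nonadaptive verifier that uses $O(m)$ coins and $\mathrm{poly}(m)$ time, with oracle access to the implicit input and a proof. Valid pairs have proofs, computable in time $2^{O(m)}$, that are always accepted. If the implicit input is far from every valid one for the given explicit input, every proof is accepted with probability at most $1/2$.

**Fact 6** ([Grä92]). On finite structures with successor and first and last elements, every polynomial-time property has the form $\exists\vec U\,\forall\vec\imath\ \phi$, where $\phi$ is quantifier-free and Horn in the relations $\vec U$. Witnessing relations can be found in polynomial time.

**Fact 7** ([ABN23]). There are $\varepsilon>0$ and an explicit family of bounded-degree Hamiltonians $H^{(n)}$, each a sum of constant-weight stabilizer projectors with ground energy zero, such that every state of energy below $\varepsilon n$ requires circuit depth $\Omega(\log n)$, even with ancillas.
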